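# All pairs min-cut values under a change in any one arc capacity, in nearly quadratic space

Claude

*Autonomous unpublished manuscript*

**Abstract**

A min-cut tree stores the minimum cut values for all pairs of nodes in a capacitated undirected network. When the capacity of one specified arc is a parameter, two such trees suffice. Keeping these trees for every choice of the arc takes up to order $n^3$ words, where $n$ is the number of nodes.

We show that $O(n^2\log n)$ words are enough, for arbitrary nonnegative capacities. Given two nodes, any one arc and any new capacity for that arc, our data structure returns the exact min-cut value in $O(\log n)$ time. The arc may be destroyed or newly added. For dense networks the space bound is optimal up to the logarithmic factor. The proof rests on a structural result: among nodes at least as well connected to each other as to a given node, only a bounded number can become its unique best connected partner, as the destroyed arc ranges over all arcs with a common end.

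*Keywords:* Multiterminal maximum flows; Parametric analysis; Sensitivity oracles

## 1. Introduction

Let $G(N,A,b)$ be an undirected network with $n$ nodes, $m$ arcs and a nonnegative capacity $b_e$ on each arc $e$. Parallel arcs are merged, and a pair of nonadjacent nodes is given capacity zero. Gomory and Hu [17] proved that $G$ has a *min-cut tree*. This is a tree on $N$ in which the removal of any *link* divides $N$ into the two sides of a minimum cut between the ends of that link. The capacity of this cut is the value of the link, and a link of least value on the tree path between any two nodes gives a minimum cut between them.

Aneja, Chandrasekaran and Nair [1] studied how this tree changes when all capacities are truncated at a parameter $\lambda$. One of their motivations was to treat flows subject to an arc destruction for all source–sink pairs together. We consider the problem in which a single arc has capacity $\lambda$, which goes back to Elmaghraby [15]. For a specified arc, two min-cut trees determine the values for all pairs and all $\lambda$ [3]. Usually, however, one does not know beforehand which arc will fail or be upgraded. One then wants a compact structure, called a *sensitivity oracle*, that answers quickly for every pair, every arc and every $\lambda$. For shortest paths under one failure, oracles of nearly quadratic size are well known [6,14].

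For minimum cuts, the known oracles restrict either the terminals or the change.

- Arbitrary capacities have been handled for one source–sink pair [2,4] and for the minimum cut of one terminal set [7].
- All pairs have been handled for integer capacities that change by one unit. Baswana and Pandey [5] obtained $O(n^2)$ space and constant query time. Recent work [8,9] reports the new cut using $O(n)$ space and $O(n)$ time.

The results for unit changes use the structure of the minimum cuts of $G$ itself. After a larger change, the relevant cut need not be a minimum cut of $G$ for any pair. The counting results of [11] show that only $O(n^2)$ values occur among the least cuts separating two pairs, or one node from two others, but a count does not locate the value that a query needs. To our knowledge, the best earlier method with polylogarithmic query time for all pairs and arbitrary changes is to keep separate trees for each arc. This takes $\Theta(mn)$ words, or $\Theta(n^3)$ if arcs can be added.

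We reduce the space to $O(n^2\log n)$ words, with $O(\log n)$ query time. A query changes one capacity of the original network, and its answer is the min-cut value, not the cut. A word holds a sum of capacities or $O(\log n)$ bits, and the usual operations on words take constant time.

Section 2 collects what is needed for a specified pair of nodes. Section 3 treats all pairs when a capacity is increased. Section 4, the main part of the paper, treats the destruction of an arc, proves the result just stated and gives an example. Section 5 describes some applications.

## 2. Parametric min-cuts for a specified pair

For $X\subseteq N$, an arc *crosses* $X$ if exactly one of its ends is in $X$. Let $c(X)$ be the total capacity of these arcs, and let $v(s,t)$ be the least $c(X)$ over the sets separating $s$ from $t$. A minimum over an empty family is $\infty$, so $v(s,s)=\infty$. In every undirected network,

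$$c(X)+c(Y)\ge c(X\cap Y)+c(X\cup Y),\tag{1}$$

$$c(X)+c(Y)\ge c(X\setminus Y)+c(Y\setminus X),\tag{2}$$

$$v(x,z)\ge\min\{v(x,y),v(y,z)\}.\tag{3}$$

Inequalities (1) and (2) hold arc by arc: no arc is counted more often on the right than on the left.

Let $e=\{p,q\}$ be a pair of nodes, and let $v(s,t;e,\lambda)$ be the min-cut value when $b_e$ is replaced by $\lambda\ge0$. Write $c_e$ and $v_e$ for cut capacities and min-cut values in $G-e$. Let $v^e(s,t)$ be the least capacity of a cut that separates $s$ from $t$ but not $p$ from $q$. The following fact is known [3,15].

**Lemma 1.** *For $s\ne t$ we have $v(s,t;e,\lambda)=\min\{v_e(s,t)+\lambda,\ v^e(s,t)\}$. If $\lambda\ge b_e$, this also equals $\min\{v(s,t)+\lambda-b_e,\ v^e(s,t)\}$.*

**Proof.** Let $\mu$ be the least capacity in $G$ of a cut separating both pairs. Then $v(s,t;e,\lambda)=\min\{\mu-b_e+\lambda,\ v^e(s,t)\}$. Both formulas follow by substituting the cases $\lambda=0$ and $\lambda=b_e$ of this identity. □

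Thus it suffices to find $v^e$ and $v_e$. The first reduces to the three-terminal values

$$\gamma(t;x,y)=\min\{c(X): t\in X,\ x\notin X,\ y\notin X\}.$$

**Lemma 2.** *Let $Y$ be a minimum $s$–$t$ cut with $s\in Y$. If $Y$ does not separate $p$ from $q$, then $v^e(s,t)=v(s,t)$. If $p\in Y$ and $q\notin Y$, then*

$$v^e(s,t)=\min\{\gamma(s;t,p),\ \gamma(t;s,q)\}.$$

**Proof.** The first statement is clear. For the second, take any cut allowed in the definition of $v^e(s,t)$. Its side avoiding $p$ and $q$ contains exactly one of $s,t$, so its capacity is at least the stated minimum.

Conversely, let $X$ attain $\gamma(s;t,p)$. Since $X\cup Y$ separates $s$ from $t$, (1) gives $c(X\cap Y)\le c(X)$. The set $X\cap Y$ contains $s$ and none of $t,p,q$. Hence $v^e(s,t)\le\gamma(s;t,p)$. The other term is symmetric. □

Next we store the values $v_e(x,y)$ for a specified pair $x,y$ and a chosen set $E_{xy}$ of arcs. The construction is a variant of the ancestor trees of [10], as used in [2,4]. Give each $e\in E_{xy}$ the weight $v_e(x,y)+b_e$, and let $F_{xy}$ be a maximum weight spanning forest of the graph formed by $E_{xy}$. For any arc $e=\{p,q\}$ of $G$ define

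$$\tilde v_e(x,y)=\min\{v(x,y),\ \omega-b_e\},$$

where $\omega$ is the least weight on the $p$–$q$ path of $F_{xy}$. If there is no such path, put $\tilde v_e(x,y)=0$. Also put $\tilde v_e(x,x)=\infty$.

**Lemma 3.** *For every arc $e$ we have $\tilde v_e(x,y)\le v_e(x,y)$, with equality if $e\in E_{xy}$.*

**Proof.** We may assume that the path exists, as it does when $e\in E_{xy}$. Let $X$ be a minimum $x$–$y$ cut of $G-e$. If $e$ does not cross $X$, then $v_e(x,y)=c(X)\ge v(x,y)$. Otherwise some arc $f$ of the path crosses $X$, and

$$\omega\le v_f(x,y)+b_f\le c(X)=v_e(x,y)+b_e.$$

This proves the inequality. If $e\in E_{xy}$, maximality of the forest gives $\omega\ge v_e(x,y)+b_e$. Since $v(x,y)\ge v_e(x,y)$, equality follows. □

The number $\omega$ is the weight at a lowest common ancestor in the binary forest obtained by merging along the arcs of $F_{xy}$ in decreasing order of weight. Lowest common ancestors [18] and static dictionaries [16] need linear space and constant query time. So $\tilde v_e(x,y)$ is available in constant time, using space proportional to the number of *nodes* incident with $E_{xy}$.

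## 3. All pairs when a capacity is increased

Fix a min-cut tree $T$ of $G$ for the rest of the paper. Number its links in nondecreasing order of value, breaking ties arbitrarily. For $x\ne y$, let $g(x,y)$ be the lowest numbered link on the $x$–$y$ path. Its cut is a minimum $x$–$y$ cut. In this section all paths are in $T$.

By Lemma 2, we need access to the order $n^3$ values $\gamma(t;x,y)$. Part (c) below plays the role that bottleneck vertices play in the distance oracle of Bernstein and Karger [6].

**Lemma 4.**

(a) *If $h$ is on the $t$–$y$ path, then $\gamma(t;x,y)\le\gamma(t;x,h)$.*

(b) *If $t$ is not on the $x$–$y$ path and $r$ is the node of that path nearest to $t$, then $\gamma(t;x,y)=\min\{v(t,r),\gamma(r;x,y)\}$.*

(c) *Let $x,a,t,d,y$ occur in this order on a path, with $t\ne a,d$. Let $I$ be the set of path nodes strictly between $a$ and $d$, and let $\beta=\min\{c(X):I\subseteq X,\ x,y\notin X\}$. Then*

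$$\gamma(t;x,y)=\min\{\gamma(t;a,y),\ \gamma(t;x,d),\ \beta\}.$$

**Proof.** (a) We may assume that some $X$ attains $\gamma(t;x,h)$. Let $Y$ be the side containing $h$ of the cut of $g(t,h)$. Then $y\in Y$. The set $Y\setminus X$ separates $h$ from $t$, so $c(Y\setminus X)\ge c(Y)$. By (2), $c(X\setminus Y)\le c(X)$. The set $X\setminus Y$ contains $t$ and neither $x$ nor $y$.

(b) A set attaining $\gamma(t;x,y)$ either contains $r$ or separates $r$ from $t$. This gives the lower bound. The cut of $g(t,r)$ shows that $\gamma(t;x,y)\le v(t,r)$. If $\gamma(r;x,y)<v(t,r)$, a set attaining $\gamma(r;x,y)$ must contain $t$, so $\gamma(t;x,y)\le\gamma(r;x,y)$.

(c) Each of the three terms is an upper bound, by (a) and because $t\in I$. Let $X$ attain $\gamma(t;x,y)$. If $I\subseteq X$, then $c(X)\ge\beta$. Otherwise take $h\in I\setminus X$, say between $t$ and $d$. By (a), $c(X)\ge\gamma(t;x,h)\ge\gamma(t;x,d)$. □

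**Theorem 1.** *There is a structure of $O(n^2\log n)$ words that returns any value $\gamma(t;x,y)$ or $v^e(s,t)$ in constant time. It can be built in polynomial time by solving $O(n^2\log n)$ maximum flow problems.*

**Proof.** Give level 0 to a centroid of $T$, level 1 to a centroid of each subtree left by its removal, and so on. Levels are at most $\log_2 n$, and each $x$–$y$ path has a unique node $\ell(x,y)$ of least level. Say that $d$ *dominates* $t$ if $d\ne t$ and $\ell(t,d)=d$. Such a $d$ is the chosen centroid of a subtree containing $t$, so $t$ has at most one dominator at each level.

The *marks* of the $x$–$y$ path are the nodes $\ell(x,t)$ and $\ell(y,t)$, for $t$ on the path. They include $x$ and $y$. Their levels strictly decrease from either end towards $\ell(x,y)$, so there are $O(\log n)$ of them.

If $t$ is strictly between consecutive marks $a$ and $d$, then both dominate $t$. To see this, suppose that $t$ lies between $x$ and $\ell(x,y)$, and that $a$ is the mark nearer to $x$. Then $a=\ell(x,t)$ and $d=\ell(x,d)$, so $a=\ell(a,t)$ and $d=\ell(t,d)$.

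Store the following values, each found by one maximum flow computation:

- $\gamma(t;x,d)$, for all $t,x$ and all $d$ dominating $t$;
- $\gamma(a;x,y)$, for all $x,y$ and all marks $a$ of their path;
- $\beta$ of Lemma 4(c), for all $x,y$ and all nonadjacent consecutive marks $a,d$.

There are $O(n^2\log n)$ values. Lemma 4(b) reduces a query to the case where $t$ is on the $x$–$y$ path, the node $r$ being found by lowest common ancestor queries. If $t$ is a mark, the answer is stored. Otherwise all three terms in Lemma 4(c) are stored.

To locate them, tabulate $\ell$. The node $t$ is a mark exactly when it equals $\ell(x,t)$ or $\ell(y,t)$. If it is not, the one of these two nodes with the greater level is a mark bounding the gap containing $t$. Entries for a mark, and for the gap following it towards $\ell(x,y)$, can therefore be indexed by $x,y$, the end of the path and the level. Finally, Lemma 2 applied to the cut of $g(s,t)$ gives $v^e(s,t)$. □

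## 4. All pairs when an arc is destroyed

Keeping the forest of Lemma 3 with $E_{xy}=A$ for all pairs would take order $n^3$ words. We shall choose smaller sets $E_{xy}$, such that a node is incident with only $O(n\log n)$ of them on average, and every $v_e(s,t)$ is still determined by two stored values.

For a link $g$, let $K_g$ be the node set of the component containing $g$ after all lower numbered links are deleted from $T$. The link $g$ divides $K_g$ into two *halves*. If $g$ has value $\alpha$, then $v\ge\alpha$ for all pairs in $K_g$, and $v=\alpha$ for pairs in different halves. Put $K(x,y)=K_{g(x,y)}$. The nodes $x,y$ lie in different halves of $K(x,y)$. If they lie in the same half $D$ of some $K_g$, then $K(x,y)\subseteq D$.

**Lemma 5.** *Let $g$ be a link of value $\alpha$, let $Y$ be a side of its cut, and let $s,s'\in K_g\cap Y$ and $t\in K_g\setminus Y$.*

(a) *If the arc $e$ crosses $Y$, then $v_e(s,t)=\alpha-b_e$, and $v_e\ge\alpha-b_e$ for all pairs in $K_g$.*

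(b) *If $e$ has no end in $Y$, then $v_e(s,t)=v_e(s',t)$.*

**Proof.** (a) Destroying $e$ lowers every cut by at most $b_e$, and lowers $Y$ by exactly $b_e$.

(b) Let $X$ be a minimum $s$–$t$ cut of $G-e$ with $s\in X$. The set $X\cap Y$ separates $s$ from $t$ and contains no end of $e$, so $c_e(X\cap Y)\ge\alpha=c_e(Y)$. By (1), $c_e(X\cup Y)\le c_e(X)$. Hence $v_e(s',t)\le v_e(s,t)$. The reverse inequality is symmetric. □

**Lemma 6.** *Let $e=\{p,q\}$ be an arc, $x$ a node and $\theta$ a real number. There are disjoint, possibly empty, sets $P,Q$ such that:*

(a) *if $P\ne\emptyset$, then $p\in P$, $q\notin P$ and $c_e(P)<\theta$;*

(b) *if $Q\ne\emptyset$, then $q\in Q$, $p\notin Q$ and $c_e(Q)<\theta$;*

(c) *$P\cup Q$ contains no node $z$ with $v_e(x,z)\ge\theta$, and contains every node $z$ with $v_e(x,z)<\theta\le v(x,z)$.*

**Proof.** In a min-cut tree of $G-e$, the nodes $z$ with $v_e(x,z)\ge\theta$ form a subtree. Each component $D$ left by its removal is attached to it by a link of value less than $\theta$, so $c_e(D)<\theta$. If $e$ does not cross $D$, then $c(D)<\theta$, and so $v(x,z)<\theta$ for all $z\in D$. Take $P$ to be the component containing $p$ but not $q$, and $Q$ the component containing $q$ but not $p$, where these exist. □

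The next lemma is the main step. Its bound does not depend on the degree of $p$, and we have not tried to optimize it.

**Lemma 7.** *Let $g$ be a link, let $x$ be in one half of $K_g$, and let $y_1,\dots,y_k$ be distinct nodes in the other half. Let $e_i=\{p,q_i\}$, $i=1,\dots,k$, be arcs with a common end $p$. If*

$$v_{e_i}(x,y_i)>v_{e_i}(x,y_j)\qquad\text{for all } i\ne j,$$

*then $k\le35$.*

**Proof.** The hypothesis forces the arcs $e_i$ to be distinct. Let $\alpha$ be the value of $g$, and write $c_i=c_{e_i}$ and $\theta_i=v_{e_i}(x,y_i)\le\alpha$. We use two lower bounds:

- $c_i(Z)\ge\theta_i$ if $Z$ separates $x$ from $y_i$;
- $c(Z)\ge\alpha$ if $Z$ separates any two nodes of $K_g$.

Apply Lemma 6 to $e_i,x,\theta_i$ to obtain $P_i,Q_i$. Neither set contains $x$ or $y_i$, and each $y_j$ with $j\ne i$ is in exactly one of them. Write $i\to j$ if $y_j\in Q_i$. We exclude three patterns of arrows, each by an inequality that is checked arc by arc.

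*Claim 1. For $i\ne j$, at least one of $i\to j$ and $j\to i$ holds.*

Otherwise $y_j\in P_i$ and $y_i\in P_j$, so $p\in P_i\cap P_j$. Then

$$c_i(P_i)+c_j(P_j)\ge c_i(P_j\setminus P_i)+c_j(P_i\setminus P_j).$$

For arcs other than $e_i,e_j$ this is (2). The arc $e_i$ has no end in $P_i\setminus P_j$, so it is not counted on the right. The same holds for $e_j$ by symmetry. The left side is less than $\theta_i+\theta_j$. But $P_j\setminus P_i$ separates $y_i$ from $x$, and $P_i\setminus P_j$ separates $y_j$ from $x$, so the right side is at least $\theta_i+\theta_j$. This proves the claim.

The other two claims use the following observation, which extends the three-set cut inequality in [19, Problem 6.48]. Label the nodes by points of a grid, so that the number of sets of a first list crossed by an arc equals the grid distance between the labels of its ends. Suppose that the sets of a second list are defined by their labels, and that each grid edge crosses at most one of them. By following a shortest grid path, we see that each arc crosses at most as many sets of the second list as of the first.

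*Claim 2. No three indices have all six arrows among them.*

Suppose that $1,2,3$ do. Put

$$Z_1=(Q_2\cap Q_3)\setminus Q_1,\quad Z_2=(Q_1\cap Q_3)\setminus Q_2,\quad Z_3=(Q_1\cap Q_2)\setminus Q_3.$$

Each $Z_i$ separates $y_i$ from $x$. It therefore gives a contradiction to show that

$$c_1(Q_1)+c_2(Q_2)+c_3(Q_3)\ge c_1(Z_1)+c_2(Z_2)+c_3(Z_3).$$

Label nodes in $\{0,1\}^3$ by membership in $Q_1,Q_2,Q_3$. The labels $011,101,110$ of the $Z_i$ are pairwise nonadjacent, so the observation covers all arcs except $e_1,e_2,e_3$.

The node $p$ has label $000$. Hence $e_1$ is counted at most once on the right, and only if $q_1\in Z_2\cup Z_3$. In that case $q_1\in Q_2\cup Q_3$, so $e_1$ is counted on the left. The arcs $e_2,e_3$ are symmetric.

*Claim 3. There are no four indices, say $1,2,3,4$, among which $i\to j$ holds exactly when $i<j$.*

Suppose that there are. Then $Q_1,P_2,Q_2,P_3,Q_3$ are nonempty. Label nodes in $\{0,1\}\times\{0,1,2\}^2$ as follows. The first coordinate is 1 on $Q_1$ and 0 elsewhere. For $i=2,3$, the $i$th coordinate is 0 on $P_i$, 2 on $Q_i$ and 1 elsewhere. We have:

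| Node | $p$ | $x$ | $y_1$ | $y_2$ | $y_3$ | $y_4$ |
|---|---|---|---|---|---|---|
| Label | 000 | 011 | 000 | 110 | 121 | 122 |

Define five node sets by their labels:

$$W_1:\ 000,\,020,\,002;\qquad W_2:\ 011;\qquad W_3:\ 110;$$

$$W_4:\ 122,\,022,\,112,\,121;\qquad W_5:\ 122.$$

We show that

$$\begin{aligned}&c_1(Q_1)+c_2(P_2)+c_2(Q_2)+c_3(P_3)+c_3(Q_3)\\&\qquad\ge c_1(W_1)+c(W_2)+c(W_3)+c_3(W_4)+c(W_5).\end{aligned}\tag{4}$$

Every listed label except $122$ has even coordinate sum and occurs only once. Each grid edge has exactly one end of even sum, so an edge not incident with $122$ crosses at most one $W_j$. The three edges incident with $122$ lie inside $W_4$ and cross only $W_5$. The observation thus covers all arcs except $e_1,e_2,e_3$, each of which has an end labelled $000$.

The first coordinate of $q_1$ is 1, so $e_1$ crosses both $Q_1$ and $W_1$. It is omitted once from each side of (4), and the comparison of counts is preserved.

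The second coordinate of $q_2$ is 2. The arc $e_2$ is counted equally often on the two sides, as follows:

| Label of $q_2$ | 020 | 120 | 021 | 022 | 121 | 122 |
|---|---|---|---|---|---|---|
| Count on either side | 0 | 1 | 1 | 2 | 2 | 3 |

The third coordinate of $q_3$ is 2, and the count of $e_3$ on the left is the sum of the first two coordinates. On the right its count is 0 for the label $002$, is 2 for $122$, and is 1 otherwise. This proves (4).

The left side of (4) is less than $\theta_1+2\theta_2+2\theta_3$. The set $W_1$ separates $y_1$ from $x$, and $W_4$ separates $y_3$ from $x$. Each of $W_2,W_3,W_5$ separates two nodes of $K_g$. So the right side is at least $\theta_1+\theta_3+3\alpha$. Since $\theta_2,\theta_3\le\alpha$, this is a contradiction, and Claim 3 follows.

Finally, join two indices when there are arrows in both directions between them. By Claim 2 this graph has no triangle. If $k\ge36$, the Ramsey bound $R(3,8)\le\binom92=36$ gives eight pairwise nonadjacent indices. By Claim 1 their arrows form a tournament. Every tournament on eight vertices contains a transitive one on four, contrary to Claim 3. □

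Let $S\subseteq N$. Call a pair $\{x,y\}\subseteq S$ a *couple of $S$ for $e$* if

$$v_e(x,y)>v_e(x,z)\qquad\text{for all } z\in\bigl(S\cap K(x,y)\bigr)\setminus\{x,y\}.$$

By (3), this implies $v_e(y,z)=v_e(x,z)$ for these $z$. The definition is therefore symmetric in $x$ and $y$.

**Lemma 8.** *For any node $p$ and any nonempty $S\subseteq N$, at most $35(|S|-1)$ pairs are couples of $S$ for some arc incident with $p$.*

**Proof.** Group the couples by the link $g=g(x,y)$. Both halves of $K_g$ must meet $S$. There are exactly $|S|-1$ links with this property, since these are the links that split $S$ further when the links are deleted in order.

Fix such a link and put $S'=S\cap K_g$. If $|S'|=2$, its group has at most one pair. Suppose that $|S'|\ge3$, and let $\{x,y\}$ in the group be a couple for $e$. By Lemma 5(a), $e$ does not cross the cut of $g$. Let $Y$ be the side containing no end of $e$, and say $x\in Y$. Another node $z\in S'\cap Y$ would have $v_e(z,y)=v_e(x,y)$ by Lemma 5(b), which is impossible. Thus $x$ is the only node of $S'$ in its half.

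Only one half can meet $S'$ in a single node, so all couples in the group contain the same $x$. Lemma 7 bounds their number by 35. □

We can now choose the sets $E_{xy}$. Order the nodes uniformly at random. For a node $x$, a set $D$ and an arc $e$, call $y\in D\setminus\{x\}$ a *record of $x$ in $D$ for $e$* if $v_e(x,y)>v_e(x,z)$ for every $z\in D\setminus\{x\}$ preceding $y$. Records are analogous to Cohen's least-element lists [13], and we count them by the sampling method of Clarkson and Shor [12].

Put the arc $e$ in $E_{xy}$, for the ordered pair $(x,y)$, if either of the following holds:

(A) $y$ is a record of $x$ in $K(x,y)$ for $e$;

(B) $x$ is an end of $g(x,y)$, and $y$ is a record of $x$ for $e$ in the half of $K(x,y)$ containing $y$.

For each link $g$, each end $x$ of $g$ and each node $p$, also keep a list $L(g,x,p)$. It consists of the records of $x$ in the opposite half of $K_g$, taken over all arcs incident with $p$.

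**Lemma 9.** *With probability at least $1/2$, every list has at most $40\log_2 n$ nodes, and the forests $F_{xy}$ have $O(n^2\log n)$ nodes in total.*

**Proof.** Fix a list $L=L(g,x,p)$ and let $D$ be the half not containing $x$. Reveal the order on $D$ from last to first. Given the set of the first $i$ nodes and the order of the rest, the $i$th node is uniform in that set. It belongs to $L$ exactly when it is the unique maximizer of $v_e(x,\cdot)$ in that set for some arc $e$ incident with $p$. By Lemma 7, this has conditional probability at most $35/i$. Therefore

$$\mathbb E\,2^{|L|}\le\prod_{i=1}^{|D|}\left(1+\frac{35}{i}\right)\le(|D|+1)^{35}\le n^{35}.$$

So $|L|>40\log_2n$ has probability at most $n^{-5}$. There are fewer than $2n^2$ lists and $n\ge2$. Hence all lists are short with probability at least $3/4$.

The total size of the forests is the number of triples $(x,y,p)$ such that $p$ is an end of an arc in $E_{xy}$. The triples due to (B) correspond to list entries.

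To count those due to (A), fix $p$ and choose $x$ uniformly at random, independently of the order. Let $z_1,\dots,z_{n-1}$ be the other nodes in order. The triple $(x,z_i,p)$ arises exactly when $\{x,z_i\}$ is a couple of $S=\{x,z_1,\dots,z_i\}$ for some arc incident with $p$. Given $S$, the ordered pair $(x,z_i)$ is uniform among $i(i+1)$ possibilities. By Lemma 8, the probability is at most

$$\frac{2\cdot35\,i}{i(i+1)}=\frac{70}{i+1}.$$

Summing over $i$, $x$ and $p$, the expected number of triples is at most $70n^2\ln n$. With probability at least $3/4$ it is at most $280n^2\ln n$. □

The bounds in this proof can be checked during the construction, and we draw new orders until they hold. Given $s\ne t$ and an arc $e=\{p,q\}$, a query proceeds as follows.

**Algorithm.** *Arc Destruction*

*Step* 0: Let $g=g(s,t)$. If $e$ crosses the cut of $g$, return $v(s,t)-b_e$ and stop.

*Step* 1: Exchange $s$ and $t$ if necessary, so that $s$ is on the side of this cut containing neither $p$ nor $q$. Let $x$ be the end of $g$ on that side.

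*Step* 2: Return

$$\max_{h\in L(g,x,p)}\ \min\{\tilde v_e(x,h),\ \tilde v_e(t,h)\}.$$

**Lemma 10.** *The algorithm returns $v_e(s,t)$ in $O(\log n)$ time.*

**Proof.** Step 0 is correct by Lemma 5(a). In the remaining case put $\theta=v_e(s,t)$. Lemma 5(b) gives $v_e(x,t)=\theta$. By Lemma 3 and (3), no term in Step 2 exceeds $\theta$.

Let $D$ be the half of $K_g$ containing $t$, and let $h$ be the first node of $D$ with $v_e(x,h)\ge\theta$. Such a node exists because $t$ qualifies. It is a record of $x$ in $D$, so $h\in L(g,x,p)$, and $e\in E_{xh}$ by (B). Thus $\tilde v_e(x,h)\ge\theta$. If $h=t$, its term in Step 2 equals $\theta$.

Suppose that $h\ne t$. By (3), $v_e(t,h)\ge\theta$. Every $z\in D$ preceding $h$ has $v_e(x,z)<\theta$, and hence $v_e(t,z)<\theta$, again by (3). Since $K(t,h)\subseteq D$, the node $h$ is a record of $t$ in $K(t,h)$. So $e\in E_{th}$ by (A), and $\tilde v_e(t,h)\ge\theta$. The term for $h$ again equals $\theta$.

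There are $O(\log n)$ terms, and each takes constant time. □

Lemmas 1, 9 and 10, together with Theorem 1, give the main result.

**Theorem 2.** *For every undirected network with $n$ nodes and nonnegative capacities, there is a structure of $O(n^2\log n)$ words with the following property. Given distinct nodes $s,t$, any pair of nodes $e$ and any $\lambda\ge0$, it returns $v(s,t;e,\lambda)$ exactly in $O(\log n)$ worst-case time. The time is constant if $\lambda\ge b_e$. The structure can be built in expected polynomial time from $m+1$ min-cut trees and $O(n^2\log n)$ further maximum flow computations.*

As a function of $n$, the space bound is optimal up to the logarithmic factor, for the simple reason that the answers determine the network (compare [4]). Take complete networks with capacities in $\{1,\dots,n\}$, one fixed arc having capacity 1. Queries that set this arc to 1 return the values $v(p,q)$, and $b_e=v(p,q)-v_e(p,q)$ for every $e=\{p,q\}$. Hence $\Omega(n^2\log n)$ bits, or $\Omega(n^2)$ words, are needed.

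**An Example.** Take four nodes, with

$$b_{12}=6,\quad b_{13}=3,\quad b_{14}=2,\quad b_{23}=1,\quad b_{24}=2,\quad b_{34}=3.$$

A min-cut tree is the star with links $\{1,3\},\{1,4\},\{1,2\}$, numbered in this order, of values $7,7,9$. Let $s=3$, $t=4$ and $e=\{1,2\}$.

In $G-e$ the minimum $s$–$t$ cut is $\{1,3\}$, of capacity 6. In $G$ this cut has capacity 12 and is minimum for no pair. Recomputing the values on the links of the star would give the wrong answer, since $v_e(3,1)=v_e(1,4)=5$.

Order the nodes as $1,2,3,4$. The algorithm takes $g=\{1,3\}$ and $x=3$. On the opposite half $\{1,2,4\}$, the values $v_e(3,\cdot)$ are $5,3,6$, so the records for $e$ are 1 and 4. Step 2 returns 6, attained at $h=4$. Lemma 2 gives $v^e(3,4)=7$, and therefore $v(3,4;e,\lambda)=\min\{6+\lambda,7\}$.

## 5. Applications

### 5.1. Multiterminal flows after an arc destruction

A weighted tree on $N$ is *flow-equivalent* to a network if the least weight on each of its paths equals the maximum flow value between the ends of that path. The structure produces such a tree without solving any flow problem.

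**Corollary 1.** *Given the structure of Theorem 2 and an arc $e=\{p,q\}$, a flow-equivalent tree of $G-e$ can be found in $O(n\log n)$ time.*

**Proof.** For every link $g$, each end $x$ of $g$ and each $h\in L(g,x,p)$, join $x$ to $h$ with weight $\tilde v_e(x,h)$. This graph has $O(n\log n)$ edges. By Lemma 3 and (3), the least weight on any $s$–$t$ path is at most $\theta=v_e(s,t)$.

We show by induction on $|K(s,t)|$ that some path has all weights at least $\theta$. Let $g=g(s,t)$. By Lemma 5, after exchanging $s$ and $t$ if necessary, the end $x$ of $g$ in the half of $s$ satisfies $v_e(x,t)=\theta$. Choose $h$ as in the proof of Lemma 10. The edge joining $x$ to $h$ has weight at least $\theta$. By (3), both $v_e(s,x)$ and $v_e(h,t)$ are at least $\theta$. Each of these two pairs lies within one half of $K_g$, so induction supplies the rest of the path.

A maximum spanning tree of this graph is therefore flow-equivalent to $G-e$. Prim's algorithm with Fibonacci heaps finds one in $O(n\log n)$ time. □

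### 5.2. Reducing and expanding a capacity

By Lemma 1, a query can return the entire function $\lambda\mapsto v(s,t;e,\lambda)$. For an arc $e$, the least capacity that preserves the maximum $s$–$t$ flow value is $v(s,t)-v_e(s,t)$. This is also the least amount that any maximum $s$–$t$ flow sends through $e$. The largest gain obtainable by expanding $e$ is $v^e(s,t)-v(s,t)$. Both quantities are available in $O(\log n)$ time for every arc and every source–sink pair.

### 5.3. Flows among three terminals

The number $\gamma(t;x,y)$ is the maximum flow value from two sources $x,y$ to a sink $t$. These are the group cuts of sizes two and one studied in [11]. By the theorem of Lovász and Cherkassky [20], the maximum total flow between distinct members of a terminal set equals half the sum of the minimum cuts isolating each terminal from the others. For three terminals this is

$$\tfrac12\bigl(\gamma(x;y,z)+\gamma(y;x,z)+\gamma(z;x,y)\bigr).$$

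Theorem 1 returns this value for any triple in constant time, using $O(n^2\log n)$ words.
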